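\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}

\newcommand{\sG}{\mathcal{G}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\NA}{\mathrm{NA}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Fun}{Fun}
\DeclareMathOperator{\ch}{ch}

\title{Generic Full Law Identification with Self-Censoring and Colluders: A Threshold for Large, Well-Connected Categorical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a missing data DAG, one self-censoring edge or colluder rules out non-parametric identification of the full law. We show that large categorical models can tolerate quadratically many colluders together with self-censoring of every variable, and we locate the limit of this tolerance. Consider positive laws of $n$ variables with $d$ categories each and an unrestricted target law. Charge a response indicator $\log d$ for each parent that is a variable and $\log(d+1)$ for each parent that is an indicator. If some charge exceeds $n\log(d+1)$, no law is identified. Conversely, fix $d$ and $\varepsilon>0$, let $n$ be large, and suppose that the edges from variables to indicators satisfy two connectivity conditions. If every charge is at most $(1-\varepsilon)n\log(d+1)$, almost every full law is determined up to finitely many alternatives. It is determined uniquely under a further graphical condition that prevents label switching. We deduce the threshold for graphs in which every variable affects every indicator, and the exact phase boundary for dense random graphs. The sufficient condition extends to colluding paths created by hidden causes of the indicators.
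\end{abstract}

\section{Introduction}\label{sec:intro}

When data are missing not at random, inference rests on assumptions about the causes of nonresponse. Missing data graphs express these assumptions by listing the parents of each response indicator \citep{fay1986,mohan2013}. A basic question is whether the observed data determine the \emph{full law}, which is the joint distribution of the true variables and their indicators.

For directed acyclic graphs (DAGs), \citet{nabi2020}, building on \citet{bhattacharya2020}, proved that the full law is non-parametrically identifiable exactly when two structures are absent. One is a \emph{self-censoring edge}, from a variable to its own indicator. The other is a \emph{colluder}, where a variable and its indicator are both parents of a second indicator. The negative half of this result requires only one pair of indistinguishable laws. \citet{karvanen2026} showed, by enlarging the state spaces, that the pair can be made faithful with respect to the data variables. Neither result describes a typical law with a given number of categories. This matters in long questionnaires, where it is hard to justify the absence of both structures for every item.

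\citet{tikka2024} found that a colluder can be overcome when the variables are categorical and certain linear equations have full rank. \citet{li2023} treated self-censoring under a completeness condition, assuming that no indicator depends directly on the other incomplete variables. Both approaches, like the shadow variable method \citep{dhault2010}, learn about a missing variable from true variables that are excluded from a part of the missingness mechanism. Other positive results concern binary longitudinal outcomes \citep{ma2003} or use parametric restrictions \citep{guo2023}. In a model with two outcomes, \citet{wang2026} use one response indicator as a proxy for the other outcome. \citet{tikka2024} asked what can be identified when self-censoring and colluders occur together, and whether categorical variables also help with colluding paths.

We give an asymptotically sharp answer to the first question for well-connected graphs with positive laws and an unrestricted target law. Let variable $j$ have $d_j$ categories, so that it has $d_j+1$ observable values. Let $P_k$ and $Q_k$ index the true variables and the indicators that are parents of the $k$th indicator. The deciding comparison is
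\begin{equation}\label{eq:comparison}
  \prod_{j\in P_k} d_j \qquad\text{versus}\qquad \prod_{j\notin Q_k}(d_j+1).
\end{equation}
If the left side is larger for some $k$, an elementary count shows that no law is identified. Our main result, Theorem~\ref{thm:main}, is an approximate converse. Suppose that the $d_j$ are bounded, that each variable has linearly many children outside the families of any two indicators, and that any $t+1$ variables send an edge to any $t+1$ indicators, where $t=o(n)$. If the right side of \eqref{eq:comparison} exceeds the left for every $k$ by a suitable factor $\exp\{O(\log n+\sqrt{nt})\}$, then for large $n$ almost every law is determined up to finitely many alternatives. It is unique if each variable also has a child of a type that we call an anchor. None of these three graphical hypotheses can simply be dropped.

The theorem needs no shadow variables. For example, suppose that the decision to answer each of $n$ binary questions depends arbitrarily on \emph{all} $n$ true answers and on which of the preceding $s$ questions were answered. Then almost every law is identified for $s\le \alpha n-O(\log n)$, and no law is identified for $s>\alpha n$, where $\alpha=1-\log 2/\log 3\approx0.369$. The theorem also shows that, for a fixed number of categories and a fixed order of the indicators, the proportion of DAGs whose full law is generically identifiable tends to one. The proportion satisfying the non-parametric criterion is at most $2^{-n}$.

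We use generic identifiability as in \citet{allman2009}. The proof pools linear equations over all response patterns, and establishes their rank at a law where the pattern of missingness encodes the missing values. Computing such ranks by degeneration and by codes is known from the study of secant varieties \citep{catalisano2002,draisma2008}, as is the use of tangent spaces to prove uniqueness \citep{chiantini2012}. To reach the threshold \eqref{eq:comparison}, we combine these ideas with random coding and list decoding \citep{elias1957}.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:models} defines the models and describes obstacles to identification. Section~\ref{sec:capacity} proves the main theorem, with the random construction deferred to the Appendix. Section~\ref{sec:examples} treats particular classes of graphs, including graphs with unmeasured confounding, and Section~\ref{sec:conclusion} discusses limitations.

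\section{Notation and Definitions}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. Logarithms are natural unless a base is shown. Given integers $d_j\ge2$, let $\sX=\prod_{j\in[n]}[d_j]$ and $d_S=\prod_{j\in S}d_j$. The letters $x$ and $r$ denote points of $\sX$ and $\{0,1\}^n$, and $x_S$ and $r_S$ denote subvectors. The real functions of $(x,r)$ that depend only on $(x_S,r_D)$ form the vector space $\Fun(S,D)$.

A set is semialgebraic if it is defined by a finite Boolean combination of polynomial equations and inequalities. We use the following standard facts \citep{bochnak1998}.
\begin{enumerate}
\item[(S1)] Images and preimages of semialgebraic sets under polynomial maps are semialgebraic. Taking an image does not increase dimension, and preserves it when the fibers are finite. A discrete semialgebraic set is finite.
\item[(S2)] A semialgebraic set of dimension $m$ coincides with a smooth $m$-dimensional submanifold near each of its points outside a semialgebraic subset of smaller dimension.
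\item[(S3)] Let a semialgebraic set $\sM$ lie between the images of a nonempty open convex set and of its closure under a polynomial map. Then the Zariski closure of $\sM$ is irreducible. Hence a semialgebraic subset of $\sM$ has smaller dimension if and only if some polynomial vanishes on it without vanishing on all of $\sM$. The preimage of such a subset has Lebesgue measure zero.
\end{enumerate}

\section{Missing Data Models}\label{sec:models}

For $j\in[n]$, the true variable $X_j^{(1)}$ takes values in $[d_j]$ and has a binary response indicator $R_j$. The observed proxy $X_j$ equals $X_j^{(1)}$ when $R_j=1$ and equals $\NA$ otherwise. A \emph{cell} is a value $y$ of the vector of proxies. Each $(x,r)$ produces one cell, and the cell determines $r$. For a function $f$ of $(x,r)$, let $\Phi f(y)$ be the sum of $f$ over the pairs that produce $y$. Thus $\Phi p$ is the observed data law of a full law $p$.

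In a missing data DAG $\sG$, the parents of $R_k$ are the $X_j^{(1)}$ with $j\in P_k$ and the $R_j$ with $j\in Q_k$. We number the indicators so that $Q_k\subseteq[k-1]$. The \emph{family} of $R_k$ is $C_k=Q_k\cup\{k\}$, and $\ch(j)=\{k:j\in P_k\}$ indexes the indicator children of $X^{(1)}_j$. There is a self-censoring edge when $k\in P_k$, and a colluder of $R_k$ for each $j\in P_k\cap Q_k$.

Throughout, the target law $p(x)$ is unrestricted, so the true variables form a complete subgraph. The \emph{model} of $\sG$ consists of the strictly positive laws
\begin{equation}\label{eq:model}
  p(x,r)=p(x)\prod_{k=1}^n \pi_k^{r_k}(1-\pi_k)^{1-r_k},
  \qquad \pi_k=\pi_k(x_{P_k},r_{Q_k})\in(0,1).
\end{equation}
Its parameters are $p(x)$ and the entries of the tables $\pi_k$. To treat the target law as one more factor, we put $P_0=[n]$ and $Q_0=C_0=\emptyset$. Fully observed categorical variables that are parents of everything can be accommodated by working within their strata.

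\begin{defin}[Identification]
A law $p$ in the model is \emph{identified} if no other law $p'$ in the model satisfies $\Phi p'=\Phi p$. It is \emph{finitely identified} if only finitely many do. A property holds for \emph{almost every} law if the parameters at which it fails form a Lebesgue null set. The full law is \emph{generically identifiable} if almost every law is identified.
\end{defin}

The competitor $p'$ ranges over the whole model. It need not be generic or close to $p$.

\subsection{A Counting Obstruction}

\begin{defin}[Margin]\label{def:margin}
The \emph{margin} of $\sG$ is
\[
  \gamma=\min_{0\le k\le n}\Big\{\sum_{j\notin Q_k}\log(d_j+1)-\sum_{j\in P_k}\log d_j\Big\}.
\]
\end{defin}

The term for $k=0$ is $\sum_j\log(1+1/d_j)$. It is positive and less than $n$, and it grows linearly in $n$ when the $d_j$ are bounded.

\begin{lem}\label{lem:count}
If $\gamma<0$, every law in the model lies on a line segment of distinct laws with the same observed data law.
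\end{lem}
\begin{proof}
Take $k\ge1$ whose term is negative. Vary the $d_{P_k}$ entries of $\pi_k$ with $r_{Q_k}=0$, and keep the other parameters fixed. The full law is an injective affine function of these entries. The observed data law changes only in cells with $y_j=\NA$ for all $j\in Q_k$, and there are $\prod_{j\notin Q_k}(d_j+1)<d_{P_k}$ such cells. Hence some nonzero direction leaves it unchanged. Small steps in that direction preserve positivity.
\end{proof}

An indicator parent therefore costs $\log(d_j+1)$, although it only doubles the size of the table $\pi_k$. The reason is that an entire proxy is lost when that parent equals zero.

\subsection{Non-identifiable Models with a Large Margin}\label{sec:obstacles}

A large margin alone does not suffice. In the next three examples $n$ is large, all $d_j$ equal $d$, and
\begin{equation}\label{eq:alpha}
  \alpha=1-\frac{\log d}{\log(d+1)}\in(0,\,0.37).
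\end{equation}
The margin grows linearly in $n$ in each of them.

First, many indicators may be uninformative. Let $n$ be even, and let $P_k=[n]$ for $k\le n/2$ and $P_k=\emptyset$ otherwise. Give $R_{n/2}$ exactly $s=\lceil3\alpha n/4\rceil$ indicator parents, and give the other indicators none. For fixed $\pi_k$, $k>n/2$, the observed data law is a linear function of the joint law of the first $n/2$ proxies and the last $n/2$ true variables. The proof of Lemma~\ref{lem:count} now applies with $(d+1)^{n/2-s}d^{n/2}<d^n$ cells. No law is finitely identified.

Second, one variable may have too few children. Let all $Q_k$ be empty, let $P_1=[n]$, and let $P_k=[n]\setminus\{1\}$ for $k>1$. The mass $p(x,R_1=0)$ can be redistributed over $x_1$ without leaving the model or changing the observed data law. Again no law is finitely identified.

Third, labels may switch. Let $P_k=[n]$ for all $k$ and $Q_k=\{1\}$ for $k>1$. Exchanging two categories of $X^{(1)}_1$ on the event $R_1=0$ preserves the model and the observed data law. It changes almost every full law.

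\section{Colluders and the Capacity of the Observed Data}\label{sec:capacity}

The following notions correspond, in order, to the three examples above. All can be read from the graph.

\begin{defin}[Gap, spread and anchors]\label{def:graph}
\leavevmode
\begin{enumerate}
\item[(i)] The \emph{gap} $t$ is the largest integer for which there are $t$ true variables and $t$ indicators with no edge from the former to the latter.
\item[(ii)] The graph is \emph{$\eta$-spread} if $|\ch(j)\setminus(C_k\cup C_l)|\ge\eta n$ for all $j,k,l\in[n]$.
\item[(iii)] Put $J_k=Q_k$ if $Q_k\ne\emptyset$, and $J_k=\{k\}$ otherwise. The indicator $R_k$ is an \emph{anchor} for $X_j^{(1)}$ if $j\in P_k$ and no family $C_l$ contains $J_k\cup\{j\}$. The graph is \emph{anchored} if every true variable has an anchor.
\end{enumerate}
\end{defin}

Adding edges from true variables to indicators cannot increase the gap, and it preserves spread and anchors. These conditions are therefore not exclusion restrictions on the true variables.

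\subsection{Pooled Colluder Equations}

The colluder equations of \citet{tikka2024} involve one response pattern at a time. We use a homogeneous system that involves all patterns. Define
\begin{equation}\label{eq:spaces}
  \sV_0=\sum_{k=0}^n\Fun(P_k,C_k),\qquad
  \sV=\sum_{k=0}^n\sum_{j=1}^n\Fun(P_k\cup\{j\},\,C_k\cup\{j\}).
\end{equation}
By \eqref{eq:model}, $\log p\in\sV_0$ for every law in the model. The space $\sV$ contains every product of a member of $\sV_0$ with a function of a single pair $(x_j,r_j)$.

\begin{defin}[Regular law]
The \emph{pooled colluder equations} of a positive function $p$ are
\[
  \Phi(pf)=0,\qquad f\in\sV.
\]
We call $p$ \emph{regular} if $f=0$ is the only solution.
\end{defin}

For a law $p$, the equations say that $f$ has conditional mean zero given the observed data. Regularity means that a matrix whose entries are linear in $p$ has full column rank. The next lemma is the main technical step.

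\begin{lem}\label{lem:regular}
For every $d\ge2$ and $\eta>0$ there is a constant $c=c(d,\eta)$ with the following property. If all $d_j\le d$, the graph is $\eta$-spread, and
\begin{equation}\label{eq:condition}
  \gamma\ge c\,\big(\log n+\sqrt{nt}\,\big),
\end{equation}
then there is a regular law of the form $p(x)\prod_{j=1}^np(r_j\mid x_{P_j})$.
\end{lem}

The proof is given in the Appendix. It chooses the target law so that each unknown is represented by a single point $x$. Most indicators then act as a random code, which leaves a short list of candidates for $x$ in each cell. A small reserved set of indicators separates the candidates on each list.

\subsection{Identification from the Pooled Equations}

We next show that a single regular law suffices. The two lemmas of this subsection hold for every $n$.

Let $\sM$ be the set of positive multiples of laws in the model. This amounts to letting $p(x)$ be any positive function. Since $\Phi$ preserves total mass, identification in $\sM$ is equivalent to identification in the model.

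For $0\le j\le n$, define $\Phi_j$ in the same way as $\Phi$, but with $x_1,\dots,x_j$ recorded in addition to the cell. Then $\Phi_0=\Phi$, and $\Phi_n$ is injective. If $p$ is regular, $f\mapsto\Phi_j(pf)$ is injective on $\sV$ for every $j$. We call $g$ a \emph{score} at $p\in\sM$ if $pg$ is the velocity at $p$ of a smooth curve in $\sM$. Every score belongs to $\sV_0$.

\begin{lem}\label{lem:tangent}
Suppose that $\sM$ contains a regular point. Then almost every $p\in\sM$ is regular, is finitely identified, and has the following property.
\begin{enumerate}
\item[(T)] If $0\le j\le n$, $p'\in\sM$, $\Phi_jp'=\Phi_jp$, and $g'$ is a score at $p'$, then $\Phi_j(p'g')=\Phi_j(pg)$ for some $g\in\sV_0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $m=\dim\sM$. Some maximal minor of the pooled equations does not vanish identically on $\sM$. By (S2) and (S3), there is a semialgebraic set $Z\subset\sM$ of dimension less than $m$ such that every $p\in\sM\setminus Z$ is regular and $\sM$ is a smooth $m$-manifold near $p$.

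At such a point the tangent space lies in $p\sV_0$, so each $\Phi_j$ is an immersion there. The fibers of $\Phi_j$ in $\sM\setminus Z$ are thus discrete, and hence finite. By (S1), $\Phi_j(\sM)$ has dimension $m$.

Choose a semialgebraic set $E_j$ of dimension less than $m$ that contains $\Phi_j(Z)$ and all points of $\Phi_j(\sM)$ near which this set is not a smooth $m$-manifold. The fibers are finite outside $Z$, so the preimage of $E_j$ in $\sM$ has dimension less than $m$. By (S3), almost every $p$ satisfies $\Phi_jp\notin E_j$ for all $j$.

Fix such a $p$. Its fiber under $\Phi_0$ avoids $Z$, so $p$ is regular and finitely identified. The tangent space of $\Phi_j(\sM)$ at $\Phi_jp$ has dimension $m$. It therefore equals the image of the tangent space of $\sM$ at $p$, and lies in $\Phi_j(p\sV_0)$. A smooth curve in $\sM$ through $p'$ maps to a smooth curve in $\Phi_j(\sM)$ through $\Phi_jp$. The velocity of the latter lies in that tangent space, which proves (T).
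\end{proof}

Anchors remove the remaining finite ambiguity, one true variable at a time.

\begin{lem}\label{lem:reveal}
Let $p\in\sM$ be regular and satisfy (T), and let $X_j^{(1)}$ have an anchor. If $p'\in\sM$ and $\Phi_{j-1}p'=\Phi_{j-1}p$, then $\Phi_jp'=\Phi_jp$.
\end{lem}
\begin{proof}
Write $\Psi=\Phi_{j-1}$. Multiplication by a function of the cell commutes with $\Psi$. Let $R_k$ be the anchor and put $J=J_k$. Since $J\subseteq C_k$, we have $j\notin J$. Fix $\rho\in\{0,1\}^J$ and $\sigma\in\{0,1\}$.

For each $a\in[d_j]$, define
\[
  g'_a=\begin{cases}
  \one\{r_J=\rho,\ x_j=a\}\,\dfrac{r_k-\pi'_k}{\sigma-\pi'_k}&\text{if }Q_k\ne\emptyset,\\[8pt]
  \one\{r_J=\rho,\ x_j=a\}&\text{if }Q_k=\emptyset,
  \end{cases}
\]
where $\pi_k'$ is the table of $R_k$ under $p'$. Because $j\in P_k$, this is a score at $p'$. In the first case it arises by moving $\pi'_k$ in the direction $\one\{r_J=\rho,\,x_j=a\}\,\pi'_k(1-\pi'_k)/(\sigma-\pi'_k)$. In the second case $p'(1+\epsilon g'_a)$ belongs to $\sM$ for small $\epsilon$: renormalize the factor of $R_k$ and absorb the normalizing function into $p'(x)$. In both cases
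\begin{equation}\label{eq:prime}
  \one\{r_k=\sigma\}\,g'_a=h_0\,\one\{x_j=a\},
  \qquad\text{where } h_0=\one\{r_J=\rho,\ r_k=\sigma\}.
\end{equation}
By (T), there are $g_a\in\sV_0$ with $\Psi(pg_a)=\Psi(p'g'_a)$.

We claim that $g_a$ vanishes wherever $x_j\ne a$. Let $h$ be $\one\{r_j=1,\,x_j\ne a\}$ or one of the functions $\one\{r_i\ne\rho_i\}$ with $i\in J$. Then $h$ is a function of the cell and $hg'_a=0$, so $\Psi(phg_a)=0$. As $hg_a\in\sV$, regularity gives $hg_a=0$. Thus, for a fixed $x$ with $x_j\ne a$, the function $g_a(x,\cdot)$ is supported on the subcube $\{r_J=\rho,\ r_j=0\}$.

Take its mixed finite difference in all coordinates of $J\cup\{j\}$. Up to sign, the result is its restriction to that subcube. On the other hand, $g_a(x,\cdot)$ is a sum of functions each depending on one family, and no family contains $J\cup\{j\}$. The mixed difference is therefore zero, which proves the claim.

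Summing \eqref{eq:prime} over $a$ gives
\[
  \Psi\Big(p\,\one\{r_k=\sigma\}\sum_ag_a\Big)=\Psi(p'h_0)=\Psi(ph_0).
\]
Both $h_0$ and $\one\{r_k=\sigma\}\sum_ag_a$ lie in $\sV$, so they are equal by regularity. By the claim, $\one\{r_k=\sigma\}\,g_a=h_0\one\{x_j=a\}$ for each $a$. Comparing with \eqref{eq:prime}, we obtain
\[
  \Psi\big(p\,h_0\one\{x_j=a\}\big)=\Psi\big(p'h_0\one\{x_j=a\}\big).
\]
The functions $h_0$ sum to one over $\rho$ and $\sigma$. Hence $\Psi(p\one\{x_j=a\})=\Psi(p'\one\{x_j=a\})$ for all $a$, which says that $\Phi_jp=\Phi_jp'$.
\end{proof}

\subsection{Identification of the Full Law}

\begin{thm}\label{thm:main}
Consider the model \eqref{eq:model} of a missing data DAG $\sG$ whose true variables have at most $d$ categories. Let $\gamma$ be its margin and $t$ its gap, and let $c=c(d,\eta)$ be as in Lemma~\ref{lem:regular}.
\begin{enumerate}
\item[(a)] If $\gamma<0$, no law is finitely identified.
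\item[(b)] If $\sG$ is $\eta$-spread and $\gamma\ge c(\log n+\sqrt{nt})$, almost every law is finitely identified.
\item[(c)] If $\sG$ satisfies the hypotheses of (b) and is anchored, the full law is generically identifiable.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) is Lemma~\ref{lem:count}. Under the hypotheses of (b), Lemma~\ref{lem:regular} supplies a regular law. It belongs to the model, with each $\pi_k$ constant in $r_{Q_k}$, so Lemma~\ref{lem:tangent} gives (b). For (c), let $p$ be as in Lemma~\ref{lem:tangent} and suppose that $\Phi p'=\Phi p$. Applying Lemma~\ref{lem:reveal} for $j=1,\dots,n$ gives $\Phi_np'=\Phi_np$, and hence $p'=p$.
\end{proof}

For fixed $d$ and $\eta$ and for $t=o(n)$, the margins left undecided by (a) and (b) form an interval of length $o(n)$. In this sense the comparison \eqref{eq:comparison} is sharp. The first two examples of Section~\ref{sec:obstacles} show that (b) fails if the gap term or the spread condition is removed. The third shows that (c) fails without anchors.

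\section{Examples}\label{sec:examples}

We begin with graphs in which every true variable is a parent of every indicator. All variables are then self-censoring, every edge between indicators creates a colluder, and no true variable is available as a shadow variable.

\begin{cor}\label{cor:complete}
Let $d_j=d$ and $P_k=[n]$ for all $j$ and $k$. Put $s=\max_k|Q_k|$, and let $\alpha$ be as in \eqref{eq:alpha}. There is a constant $c'=c'(d)$ such that the following hold.
\begin{enumerate}
\item[(a)] If $s>\alpha n$, no law is finitely identified.
\item[(b)] If $s\le\alpha n-c'\log n$, almost every law is finitely identified. If the graph is also anchored, the full law is generically identifiable. This applies in particular when $Q_k=\{j\in[n]:k-s\le j<k\}$ for all $k$.
\end{enumerate}
\end{cor}
\begin{proof}
Here $\gamma=(\alpha n-s)\log(d+1)$ and $t=0$. In (b), for $c'$ large enough, each family has at most $\alpha n<0.37n$ members. The graph is then $1/4$-spread, and Theorem~\ref{thm:main} applies. In the last graph, two members of a family differ by at most $s$. Thus $R_1$ is an anchor for each $j>s+1$. The set $J_n$ contains $n-1$ or $n$, and $n>2s+2$, so $R_n$ is an anchor for each $j\le s+1$.
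\end{proof}

The constant $\alpha$ is approximately $0.369$, $0.208$ and $0.102$ for $d=2$, $3$ and $5$. Comparing the total numbers of parameters and cells would give the wrong threshold, namely about $0.585n$ for binary variables.

Every edge $R_j\to R_k$ in these graphs belongs to a structure $X_j^{(1)}\to R_k\leftarrow R_j\leftarrow X_k^{(1)}$. For two variables, \citet{tikka2024} showed by a parameter count that this structure is not identifiable. Corollary~\ref{cor:complete} shows that, inside a large graph, the failure may be confined to a null set.

Next, we determine the behavior of a typical graph.

\begin{cor}\label{cor:random}
Fix $d\ge2$, $\mu\in(0,1]$ and $\nu\in(0,1)$, and let all $d_j=d$. Include each edge $X_j^{(1)}\to R_k$ with probability $\mu$ and each edge $R_j\to R_k$ with $j<k$ with probability $\nu$, all independently. Put
\[
  \kappa=\mu\,\frac{\log d}{\log(d+1)}+\nu .
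\]
With probability tending to one as $n\to\infty$, the full law is generically identifiable if $\kappa<1$, and no law is finitely identified if $\kappa>1$.
\end{cor}
\begin{proof}
Each assertion below holds with probability tending to one. By Hoeffding's inequality and a union bound, $|P_k|=\mu n+o(n)$ and $|Q_k|=\nu k+o(n)$ uniformly in $k\in[n]$. Hence
\[
  \gamma=\{\min(\alpha,1-\kappa)+o(1)\}\,n\log(d+1),
\]
which settles the case $\kappa>1$.

The probability that $t\ge\tau$ is at most $n^{2\tau}(1-\mu)^{\tau^2}$, so $t=O(\log n)$. For given $j,k,l$, the indices $i\notin\{k,l\}$ belong to $\ch(j)\setminus(C_k\cup C_l)$ independently, each with probability at least $\mu(1-\nu)^2$. The graph is therefore $\eta$-spread with $\eta=\mu(1-\nu)^2/2$.

It remains to find anchors. For given $j$, the indices $k>n/2$ other than $j$ satisfy $j\in P_k\setminus C_k$ independently, each with probability at least $\mu(1-\nu)$. So every $j$ has such a $k$. For given $k>n/2$ and $l\ne k$, the indices $i<k$ other than $l$ lie in $Q_k\setminus C_l$ independently, each with probability at least $\nu(1-\nu)$. So $Q_k\not\subseteq C_l$ for all these pairs. The two facts together show that the graph is anchored, and Theorem~\ref{thm:main}(c) applies when $\kappa<1$.
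\end{proof}

The choice $\mu=\nu=1/2$ gives the uniform distribution on graphs with the given order of the indicators. It has $\kappa<1$ for every $d$, so almost all such graphs are generically identifiable.

The identifiable region also extends beyond the line $\mu+\nu=1$. Past this line, $R_n$ has about $\mu\nu n$ colluders. When all its indicator parents are zero, only about $(1-\mu)(1-\nu)n<\mu\nu n$ true variables are both observable and not parents of $R_n$. They have too few joint categories to serve as shadow variables for the colluding variables, so the information carried by the other indicators is essential.

Finally, we allow unmeasured confounding. Add to $\sG$ hidden variables that have no parents, have fixed finite state spaces, and have only indicators as children. This permits colluding paths such as $X_j^{(1)}\to R_k\leftrightarrow\cdots\leftrightarrow R_j$. The model now consists of the positive marginal laws $p(x,r)$, and its parameters are the unrestricted target law and all remaining probability tables. A \emph{district} is a connected component of the graph that joins two indicators when they share a hidden parent. For $k\in[n]$, let $\bar P_k$ and $\bar C_k$ be the unions of the sets $P_i$ and $C_i$ over the district of $R_k$, and put $\bar Q_k=\bar C_k\setminus\{k\}$. The sets for $k=0$ are unchanged.

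\begin{thm}\label{thm:hidden}
Let all $d_j\le d$, and let $\bar\gamma$ be the margin computed from $\bar P_k$ and $\bar Q_k$. Suppose that $|\ch(j)\setminus(\bar C_k\cup\bar C_l)|\ge\eta n$ for all $j,k,l$, and that $\bar\gamma\ge c(d,\eta)(\log n+\sqrt{nt})$. Here $\ch(j)$ and $t$ refer to the directed edges of $\sG$. Then almost every law $p(x,r)$ is finitely identified.

Suppose in addition that every $X_j^{(1)}$ has a child $R_k$ without hidden parents such that no $\bar C_l$ contains $J_k\cup\{j\}$. Then the full law $p(x,r)$ is generically identifiable.
\end{thm}
\begin{proof}
Define $\sV_0$ and $\sV$ by \eqref{eq:spaces} with $\bar P_k$ and $\bar C_k$ in place of $P_k$ and $C_k$. Summing out the hidden variables writes $p(r\mid x)$ as a product with one positive factor for each district. The factor for the district of $R_k$ lies in $\Fun(\bar P_k,\bar C_k)$, so $\log p\in\sV_0$.

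The Appendix uses the summands of $\sV$ only through their number and the bounds \eqref{eq:A1} and \eqref{eq:A2}. These hold with $\bar\gamma$ in place of $\gamma$. There is thus a regular law $p(x)\prod_jp(r_j\mid x_{P_j})$, and it belongs to the present model. The proof of Lemma~\ref{lem:tangent} uses only this fact, the inclusion $\log\sM\subseteq\sV_0$, and (S1)--(S3). It applies unchanged and proves the first statement.

The curves in the proof of Lemma~\ref{lem:reveal} alter only $p'(x)$ and the table of $R_k$. If $R_k$ has no hidden parent, these are separate factors of $p'(x,r)$, and the curves stay in $\sM$. The rest of that proof holds with the sets $\bar C_l$ as families. Applying it for $j=1,\dots,n$ proves the second statement.
\end{proof}

For instance, let $d_j=d$, $P_k=[n]$ and $Q_k=\emptyset$ throughout, and suppose that at least two indicators have no hidden parent. Theorem~\ref{thm:hidden} gives generic identifiability when every district has at most $\alpha n-c'\log n$ members. The constant $\alpha$ cannot be increased. A single hidden parent with enough states generates any conditional law of its children given $x$. The model then equals that of a DAG which is complete on these children, and Lemma~\ref{lem:count} applies once there are more than $\alpha n+1$ of them.

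\section{Conclusion}\label{sec:conclusion}

For large categorical models with an unrestricted target law and a well-connected, anchored graph, we found that a weighted count of the parents of each indicator decides generic identifiability, up to a sublinear term. Self-censoring edges carry the same weight as other edges from true variables, and a colluder costs only the sum of its two edges. Dependence of the indicators on missing values adds unknowns, but it also turns the indicators into measurements of those values.

The results have several limitations. The constant $c$ was not optimized, and Theorem~\ref{thm:main}(b) is informative only for large $n$. For a given smaller graph, Lemmas~\ref{lem:tangent} and \ref{lem:reveal} still provide a sufficient condition that can be checked by one rank computation. We do not give an identifying functional or an estimator. The exceptional null set can also contain laws of interest. In Corollary~\ref{cor:complete} it contains every law in the model under which the data are missing completely at random, by the redistribution argument of Section~\ref{sec:obstacles}. Estimation should be expected to be unstable near such laws.

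We have not determined the threshold for graphs whose gap is proportional to $n$, such as those in which indicators depend only on earlier variables. It also remains open when the target law stays generically identifiable after the margin has become negative.

\appendix

\section{Details of the Construction of a Regular Law (Lemma~\ref{lem:regular})}

Put $\delta=\log n+\sqrt{nt}$. Constants implied by $O(\cdot)$ depend only on $d$ and $\eta$, and not on $c$. Since $c\delta\le\gamma<n$, a large $c$ forces $n$ to be large and $\delta/n$ to be small.

List the $N=n(n+1)$ summands of $\sV$ in \eqref{eq:spaces} as $\Fun(S_i,D_i)$, $i\in[N]$. The definitions of margin and spread give, for all $i,i'\in[N]$ and $j\in[n]$,
\begin{align}
  d_{S_i}\prod_{l\notin D_i}(d_l+1)^{-1}&\le d(d+1)^2e^{-\gamma},\label{eq:A1}\\
  |\ch(j)\setminus(D_i\cup D_{i'})|&\ge\eta n-2\ge\eta n/2.\label{eq:A2}
\end{align}
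Nothing else about the pairs $(S_i,D_i)$ will be used.

\paragraph{Step 1: reserving a few indicators.}
Let $L=\lceil n/\delta\rceil$. Since $nt\le\delta^2$ and $t\le\delta$, we have
\begin{equation}\label{eq:L}
  n\le L\delta,\qquad Lt\le2\delta.
\end{equation}
A Hamming ball of radius $t$ in $\sX$ has at most $V=(edn/t)^t$ points, where $V=1$ if $t=0$. The inequality $\log z\le\sqrt z$ gives $\log V=O(\delta)$. Put
\[
  K=NLV,\qquad b=\lceil2\log_2(KN)\rceil+1=O(\delta).
\]

Place each index of $[n]$ in a set $B$ independently with probability $32b/(\eta n)$, which is at most one for large $c$. Each of the at most $nN^2$ sets in \eqref{eq:A2} meets $B$ in at least $16b$ points on average. By the Chernoff bound, it meets $B$ in fewer than $b$ points with probability at most $e^{-2b}\le1/(4N^4)$. By Markov's inequality, $|B|>64b/\eta$ has probability at most $1/2$. We can therefore fix $B$ such that
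\begin{equation}\label{eq:B}
  |B|=O(\delta),\qquad |(B\cap\ch(j))\setminus(D_i\cup D_{i'})|\ge b\quad\text{for all }i,i',j.
\end{equation}
Let $A=[n]\setminus B$.

\paragraph{Step 2: sampling points of $\sX$.}
Let $\sW_i$ be the sum of the spaces $\Fun(S_{i'},\emptyset)$ over all $i'$ with $d_{S_{i'}}\le d_{S_i}$. It is a space of functions on $\sX$ of dimension at most $m_i=Nd_{S_i}$. Draw one sequence of independent uniform points of $\sX$. Let $\sX_i$ be the set of its first $T_i$ terms, where
\begin{equation}\label{eq:T}
  T_i=\lceil m_i\log(4Nm_i)\rceil\le d_{S_i}\,e^{O(\log n)}.
\end{equation}
We claim that, with probability at least $3/4$,
\begin{equation}\label{eq:unique}
  \text{for every }i,\text{ no nonzero member of }\sW_i\text{ vanishes on all of }\sX_i.
\end{equation}

To see this, view $\sX$ as a product of cyclic groups, so that $\sW_i$ is invariant under translations. Choose a set of $\dim\sW_i$ points on which restriction of $\sW_i$ is injective. Each translate of this set has the same property. Hence the support of an $\ell$-dimensional subspace of $\sW_i$ has at least $\ell$ points in each translate. Averaging over translates shows that the support contains a fraction at least $\ell/m_i$ of $\sX$.

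Apply this to the subspace that vanishes on the points drawn so far. If its dimension is $\ell$, the next draw lowers the dimension by one with probability at least $\ell/m_i$. The expected dimension after $T_i$ draws is thus at most $m_i(1-1/m_i)^{T_i}\le1/(4N)$. A union bound over $i$ proves the claim.

\paragraph{Step 3: a random code with short lists.}
For each $j\in A$ and each value of $x_{P_j}$, draw a bit $\beta_j(x_{P_j})$ that equals zero with probability $1/(d_j+1)$. These bits are independent of each other and of Step 2. Put $Y_j(x)=x_j$ if $\beta_j(x_{P_j})=1$, and $Y_j(x)=\NA$ otherwise. For $y\in\prod_{j\in A}([d_j]\cup\{\NA\})$, define the lists
\[
  \sL_i(y)=\{x\in\sX_i: Y_j(x)=y_j\text{ for all }j\in A\setminus D_i\},
  \qquad \sL(y)=\bigcup_{i=1}^N\sL_i(y).
\]
We claim that, with probability at least $3/4$,
\begin{equation}\label{eq:lists}
  |\sL(y)|\le K\quad\text{for every }y.
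\end{equation}

Fix $i$ and $y$. The probability that $Y_j(x)=y_j$ is
\[
  \phi_j(x_j)=\begin{cases}
  1/(d_j+1)&\text{if }y_j=\NA,\\
  \one\{x_j=y_j\}\,d_j/(d_j+1)&\text{otherwise.}
  \end{cases}
\]
In either case the average of $\phi_j$ over $[d_j]$ is $1/(d_j+1)$, and its nonzero values are at least $1/(d+1)$.

Consider points $x^1,\dots,x^L$ whose pairwise Hamming distances exceed $t$. By the definition of the gap, any two of them agree on $P_j$ for at most $t$ indices $j$. Thus, for all but at most $L^2t$ pairs $(\ell,j)$, the bit $\beta_j(x^\ell_{P_j})$ is not used by an earlier point of the tuple. These bits are distinct and hence independent. It follows that
\[
  \Pr\big\{Y_j(x^\ell)=y_j\text{ for all }\ell\in[L],\ j\in A\setminus D_i\big\}
  \le(d+1)^{L^2t}\prod_{\ell=1}^L\prod_{j\in A\setminus D_i}\phi_j(x^\ell_j).
\]
The inequality also holds when a factor on the right is zero, since the event is then impossible. Independently of the bits, the $L$ distinct points all lie in $\sX_i$ with probability at most $(T_i/|\sX|)^L$.

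Summing over tuples, the probability that $\sL_i(y)$ contains such a tuple is at most
\[
  \Big[T_i\,(d+1)^{Lt}\prod_{j\in A\setminus D_i}(d_j+1)^{-1}\Big]^L
  \le\exp\{L(-\gamma+O(\delta))\},
\]
by \eqref{eq:A1}, \eqref{eq:L}, \eqref{eq:B} and \eqref{eq:T}. There are at most $N(d+1)^n\le\exp\{O(L\delta)\}$ pairs $(i,y)$. If $c$ in \eqref{eq:condition} is large enough, then with probability at least $3/4$ no list $\sL_i(y)$ contains such a tuple. In that event, a maximal subset of $\sL_i(y)$ with pairwise distances above $t$ has fewer than $L$ points, and the balls of radius $t$ around them cover $\sL_i(y)$. This proves \eqref{eq:lists}.

From now on, fix points and bits for which both \eqref{eq:unique} and \eqref{eq:lists} hold.

\paragraph{Step 4: choosing the missingness mechanism.}
Let $\sF(x)$ consist of the sets $F$ such that $F\subseteq D_i$ for some $i$ with $x\in\sX_i$. This collection is closed under taking subsets. For the moment, allow the tables $\pi_j=\pi_j(x_{P_j})$ to take any real values. In the space with basis $e_1,\dots,e_{d_j},e_{\NA}$, put
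\[
  u_j(x)=e_{x_j}-e_{\NA},\qquad v_j(x)=\pi_je_{x_j}+(1-\pi_j)e_{\NA}.
\]
Identify functions on cells with tensors, keeping the factors in their natural order, and define
\[
  \xi_{x,F}=\bigotimes_{j\in F}u_j(x)\otimes\bigotimes_{j\notin F}v_j(x).
\]
The vectors $u_j(x)$ and $v_j(x)$ are linearly independent for every value of $\pi_j$. For a fixed $x$, the tensors $\xi_{x,F}$ are therefore linearly independent. We claim that, for some choice of the tables,
\begin{equation}\label{eq:indep}
  \text{the tensors }\xi_{x,F},\ x\in\sX,\ F\in\sF(x),\text{ are linearly independent.}
\end{equation}

Let $H_x$ be spanned by the tensors $\bigotimes_{j\in F}u_j(x)\otimes\bigotimes_{j\in B\setminus F}v_j(x)$, where $F\subseteq B\cap D_i$ for some $i$. These tensors form a basis of $H_x$ whose entries are polynomials in the tables indexed by $B$.

Fix $y$, and fill those tables with independent fair bits. Each basis tensor of $H_x$ is then supported on cells whose response pattern agrees with $(\pi_j(x_{P_j}))_{j\in B}$ outside one of the sets $D_i$. Two distinct points $x$ and $x'$ differ in some coordinate. For any $i,i'$, \eqref{eq:B} therefore provides $b$ indices $j\in B\setminus(D_i\cup D_{i'})$ with $x_{P_j}\ne x'_{P_j}$. The bits of $x$ and $x'$ agree at all these indices with probability $2^{-b}$. By \eqref{eq:lists} and the inequality $K^2N^22^{-b}<1$, some outcome gives the spaces $H_x$, $x\in\sL(y)$, pairwise disjoint supports.

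It follows that the sum of these spaces is direct whenever the tables avoid the zero set of a certain nonzero polynomial. There are finitely many $y$, so we can choose the tables indexed by $B$ such that the sum is direct for every $y$ at once.

For $j\in A$ put $\pi_j=\beta_j$, so that $v_j(x)=e_{Y_j(x)}$. By the definition of the lists, every $F\in\sF(x)$ satisfies
\[
  \xi_{x,F}\in\bigoplus_{y:\,x\in\sL(y)}e_y\otimes H_x,
  \qquad\text{where }e_y=\bigotimes_{j\in A}e_{y_j}.
\]
The sum of these spaces over $x$ is direct, as one sees by looking at each $y$ separately. This proves \eqref{eq:indep}.

Linear independence fails only on the zero set of a nonzero polynomial in the tables. We may thus fix tables with all entries in $(0,1)$ for which \eqref{eq:indep} holds. Put
\[
  w(x,r)=\prod_{j=1}^n\pi_j^{r_j}(1-\pi_j)^{1-r_j},\qquad r^F=\prod_{j\in F}r_j,
\]
and let $\one_x$ be the indicator function of the point $x$. Then
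\[
  \Phi(w\,\one_x\,r^F)=\bigotimes_{j\in F}\pi_je_{x_j}\otimes\bigotimes_{j\notin F}v_j(x).
\]
Since $e_{x_j}=v_j(x)+(1-\pi_j)u_j(x)$, this is a combination of the $\xi_{x,F'}$ with $F'\subseteq F$, in which $\xi_{x,F}$ has a nonzero coefficient. By triangularity and \eqref{eq:indep},
\begin{equation}\label{eq:indep2}
  \text{the vectors }\Phi(w\,\one_x\,r^F),\ x\in\sX,\ F\in\sF(x),\text{ are linearly independent.}
\end{equation}

\paragraph{Step 5: choosing the target law.}
Expansion in the monomials $r^F$ gives
\[
  \sV=\bigoplus_{F\subseteq[n]}r^F\,\sU_F,\qquad \sU_F=\sum_{i:\,F\subseteq D_i}\Fun(S_i,\emptyset).
\]
For each $F$ with $\sU_F\ne0$, choose $i(F)$ to maximize $d_{S_i}$ subject to $F\subseteq D_i$. Then $\sU_F\subseteq\sW_{i(F)}$.

The sets $\sX_i$ are nested, so there is a numbering $\omega:\sX\to[\,|\sX|\,]$ in which each of them is an initial segment. Choose an echelon basis of $\sU_F$ for this numbering. That is, the first nonzero value of each basis function $f$ equals one and occurs at a point $x_f$, and these points are distinct within the basis. By \eqref{eq:unique}, $x_f\in\sX_{i(F)}$, and so $F\in\sF(x_f)$.

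Let $p_\epsilon(x)$ be the positive target law proportional to $\epsilon^{\omega(x)}$. For each of the basis elements $fr^F$ of $\sV$,
\[
  \frac{\Phi(p_\epsilon w\,f\,r^F)}{p_\epsilon(x_f)}\longrightarrow\Phi(w\,\one_{x_f}\,r^F)
  \qquad\text{as }\epsilon\downarrow0.
\]
The pairs $(x_f,F)$ are distinct, so the limits are linearly independent by \eqref{eq:indep2}. The vectors on the left are then linearly independent for all sufficiently small $\epsilon>0$. For such $\epsilon$, the law $p_\epsilon(x)w(x,r)$ is regular and has the required form. \qed

\end{document}
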